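# Optimal Order Reduction and Learning Rates for Hybrid Probabilistic Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hybrid Probabilistic Zonotope (HProbZ) models uncertainty as a sum of binary, bounded and Gaussian generators. Once the generator matrices are allowed to be non-diagonal, nothing limits the number of generators. We determine, up to constant factors, how many are needed. Suppose the covariance of the binary part is at most a constant multiple of the noise covariance; the bounded part is unrestricted. Then every HProbZ in $\mathbb R^d$ is within total variation $\varepsilon$ of one with
$$O\big(\min\{d^{4/3}\varepsilon^{-2/3},\ d^4+d^{5/4}\varepsilon^{-1/2}\}\big)$$
generators. This is optimal in every dimension and at every accuracy below an absolute constant. We also show that the minimax risk of learning such a distribution from $n$ samples, with no bound on its number of generators, is $\Theta(d^{7/8}n^{-3/8})$ for $d^{7/3}\le n\le d^9$. Both results rest on upper and lower bounds for statistical distance in terms of cumulant tensors. These bounds have dimension-free constants and hold far from the Gaussian regime.

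## 1 Introduction

A structured predictive distribution must be small enough to store and simple enough to learn. Zhang and Alanwar [1] proposed the HProbZ, which separates discrete modes, bounded drift and Gaussian noise. They proved identifiability when the bounded and stochastic generator matrices are diagonal, and left the non-diagonal case open. That case is hard to avoid: linear dynamics rotate the generators, and every Minkowski sum adds new ones.

Two questions then arise. How wide must an output head be to represent every HProbZ to a given accuracy? How much data does it take to learn an HProbZ of unknown width? We answer both. At constant accuracy the answers are $d^{4/3}$ generators and $d^{7/3}$ samples. For comparison, learning a single Gaussian takes order $d^2$ samples.

**Contributions.** **(i)** We give an order reduction that preserves the whole distribution, and hence event probabilities and, on average, forecasts refined by observations (§3). **(ii)** We prove matching lower bounds against arbitrary HProbZs in all three regimes of Table 1. **(iii)** We obtain the minimax learning rate for $d^{7/3}\le n\le d^9$, without logarithmic gaps (§4). **(iv)** We prove the two cumulant comparison inequalities behind these results (§5).

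**Table 1.** Worst-case number of non-Gaussian generators needed for accuracy $\varepsilon$.

| Accuracy | Optimal number | Obstruction |
|---|---|---|
| $d^{-4}\le\varepsilon\le\varepsilon_0$ | $\Theta(d^{4/3}\varepsilon^{-2/3})$ | rank of the fourth cumulant |
| $d^{-11/2}\le\varepsilon\le d^{-4}$ | $\Theta(d^4)$ | all generators have kurtosis of the same sign |
| $\varepsilon\le d^{-11/2}$ | $\Theta(d^{5/4}\varepsilon^{-1/2})$ | the sixth cumulant |

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a tensor. The symbol $\mathcal N(\Sigma)$ denotes a centred Gaussian vector with covariance $\Sigma$, and $\gamma$ is the standard Gaussian density. Summands are always independent, and we identify random vectors with their laws. The Hellinger distance is defined by $H^2=\int(\sqrt p-\sqrt q)^2$, so $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$. Neither distance increases when a common independent vector is added.

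The unconstrained HProbZ of [1] is $\mu+G_b\beta+G_d\alpha+G_s\nu$, where $\beta$ is a vector of random signs, $\alpha$ is uniform on a cube and $\nu$ is standard Gaussian. Scaling the factors to unit variance, we write it as
$$Y=\mu+\sum_{i=1}^m\xi_ig_i+\mathcal N(\Sigma),\qquad \Sigma\succeq0 .$$
Each $\xi_i$ is either a random sign (a *binary* generator) or uniform on $[-\sqrt3,\sqrt3]$ (a *bounded* generator). We call $m$ the *size*; the Gaussian part never needs more than $d$ further columns. We split $\Gamma=\sum_i g_ig_i^\top=\Gamma_b+\Gamma_d$ into its binary and bounded parts.

The cumulant tensors are $K_1=\mu$, $K_2=\Gamma+\Sigma$ and $K_r=\sum_ic_r(\xi_i)g_i^{\otimes r}$ for $r\ge3$. Odd $c_r$ vanish. The pair $(c_4,c_6)$ equals $(-2,16)$ for binary factors and $(-6/5,48/7)$ for bounded ones. Put
$$\Delta(P,Q)=\sum_{r=1}^{21}\|K_r(P)-K_r(Q)\|.$$

**The gap.** Classical order reduction approximates the support of a zonotope, which does not control the distribution on it. Replacing generators by a Gaussian preserves two moments but discards the higher ones, which distinguish drift from noise. A reduction of the distribution must keep this information, even when the distribution is far from every Gaussian.

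## 3 Order Reduction

**Definition 1 (Bounded modal ratio).** For $\kappa\ge0$, let $\mathcal H_d(\kappa)$ be the set of HProbZs in $\mathbb R^d$, of any size, with nonsingular covariance and $\Gamma_b\preceq\kappa^2\Sigma$.

No condition is placed on the bounded generators. In particular, $\mathcal H_d(0)$ contains every full-dimensional linear image of the uniform law on a cube, with or without noise. Some condition on the binary generators is necessary: the law of $\sum_{i\le m}2^{-i}\beta_i$ has $2^m$ equal atoms, and approximating it within $1/2$ takes at least $m-1$ generators.

**Theorem 2 (Optimal order reduction).** *Let*
$$\Psi(d,\varepsilon)=\min\{d^{4/3}\varepsilon^{-2/3},\ d^4+d^{5/4}\varepsilon^{-1/2}\}.$$

*(i) For every $P\in\mathcal H_d(\kappa)$ and $0<\varepsilon\le1$, there is an HProbZ $Q$ of size at most $C_\kappa\Psi(d,\varepsilon)$ with $H(P,Q)\le\varepsilon$. Its binary and bounded generators are a rescaled subset of those of $P$.*

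*(ii) There are absolute constants $c,\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, some $P\in\mathcal H_d(0)$ has the following property. Every HProbZ $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$ has size at least $c\,\Psi(d,\varepsilon)$.*

*Proof sketch.* After whitening, only $O(d/\tau)$ generators have $|g|^2>\tau$. Keep each smaller generator with probability about $p=|g|^4/\tau^2$, and stretch it by $p^{-1/4}$. This preserves $K_4$ in expectation and frees variance, which we move to the Gaussian part. The error in $K_4$ is of order $\sqrt{d\tau^3}$. Setting this equal to $\varepsilon$ gives the first term of $\Psi$. Matching $K_4$ exactly gives the second. Full proofs are in Apps. A.4 and A.5. ∎

Any $n_0$ further binary generators, of arbitrary length, can be carried through the reduction at an additive cost of $n_0$.

Stretching the surviving generators is essential.

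**Proposition 3 (Cost of Gaussian collapse).** *For all $d$ and $\varepsilon\le\varepsilon_0$ there is $P\in\mathcal H_d(0)$ with the following property. Keeping $k$ of its generators unchanged and replacing the rest by any Gaussian achieves total variation $\varepsilon$ only if $k\ge c\,d^{3/2}/\varepsilon$.*

The reduction also respects the conditioning that [1] uses for refinement.

**Corollary 4 (Refinement is preserved).** *Let $Q$ be as in Theorem 2(i). For every observation $O$ of $Y$, noisy or not,*
$$\mathbb E_{O\sim P}\,\mathrm{TV}\big(P(\cdot\mid O),Q(\cdot\mid O)\big)\le2\varepsilon .$$

*Proof.* The left side is the distance between the joint laws $P_OP_{Y|O}$ and $P_OQ_{Y|O}$. Each is within $\mathrm{TV}(P,Q)$ of $Q_OQ_{Y|O}$. ∎

## 4 Learning an HProbZ from Samples

Taking $\varepsilon=0.1/\sqrt n$ in Theorem 2 shows a limit on identifiability. With $n$ samples, no member of $\mathcal H_d(\kappa)$ can be reliably distinguished from a suitable HProbZ of size $O(d^{4/3}n^{1/3})$. The distribution itself can nevertheless be learned. Define
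$$R_\kappa(d,n)=\inf_{\hat P}\ \sup_{P\in\mathcal H_d(\kappa)}\mathbb E\,\mathrm{TV}(\hat P,P),$$
where $\hat P$ ranges over all estimators based on $n$ independent samples.

**Theorem 5 (Minimax rate).** *For $d^{7/3}\le n\le d^9$,*
$$c\,d^{7/8}n^{-3/8}\le R_\kappa(d,n)\le C_\kappa\,d^{7/8}n^{-3/8}.$$
*The upper bound holds for every $n$, and is attained by an estimator that outputs an HProbZ of size $O_\kappa(d^{3/4}n^{1/4})$.*

Thus the sample complexity is $\Theta(d^{7/3}\varepsilon^{-8/3})$ for $d^{-5/2}\lesssim\varepsilon\le\varepsilon_0$.

*Proof sketch.* For the upper bound we cover the possible cumulant tensors, which avoids counting generators. For the lower bound we hide about $d$ independent bits in each generator and apply Assouad's method. See App. A.6. ∎

## 5 Comparing HProbZs through Cumulants

**Definition 6 (Regularity).** For $a,\eta\in(0,1]$, a centred HProbZ is *$(a,\eta)$-regular* if $\Gamma+\Sigma\preceq2I$, $\Gamma_d+\Sigma\succeq aI$, and $|g_i|^2\le\eta$ for all $i$.

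**Proposition 7 (Close cumulants give close laws).** *There are $N=N(a)$ and $C=C(a)$ such that any $(a,\eta)$-regular $X_1,\dots,X_N,X'_1,\dots,X'_N$ satisfy*
$$H\Big(\sum_\ell X_\ell,\sum_\ell X'_\ell\Big)\le C\sum_\ell\Delta(X_\ell,X'_\ell)+C\sqrt d\,\eta^5 .$$

**Proposition 8 (Close laws give close cumulants).** *There are absolute $t_0,C>0$ such that the following holds. Let $P$ be an HProbZ with no binary generators and covariance at most $I$. Let $Q$ be any HProbZ with $\mathrm{TV}(P,Q)\le t_0$. Then*
$$\Delta(P,Q)\le C\big(\mathrm{TV}(P,Q)+\|K_6(P)\|^2\big).$$

*Proof sketch.* Up to a small error, a regular HProbZ contains a Gaussian summand even if $\Sigma=0$. Using part of this Gaussian, we replace both laws by a common summand plus infinitely divisible ones. Interpolating their Lévy measures changes all cumulants linearly, and the speed of this path can be bounded above and below. See Apps. A.2 and A.3. ∎

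## 6 Related Work

**Order reduction of zonotopes.** Reachability algorithms reduce order by enclosure [2]. For approximation of a zonotope as a set within a factor $1+\varepsilon$, Reis and Rothvoss [4] improved Talagrand's bound [3] to $O(d/\varepsilon^2)$ generators. Kousik [5] places a truncated Gaussian on a zonotope and simplifies its support while bounding the discarded mass. There, sums of random vectors are handled by two-moment matching or a Gaussian overbound. These results do not bound the size needed to approximate the law of a sum of independent generators.

**Sums of independent vectors.** The closest structural precedent is the decomposition of a Poisson multinomial law into a discretised Gaussian and a sparse part, due to Daskalakis, Kamath and Tzamos [6]. Covers based on moment matching appear in [7]. Bubeck and Ganguly [8] control the distance from a projected product measure to a Gaussian through the entries of the projection matrix. Here neither law needs to be close to a Gaussian.

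**Independent component analysis.** Density estimation [9, 10] and optimal parameter estimation [11] have been studied for square mixing matrices. Guarantees for overcomplete models, such as [12], depend on the number of sources and their conditioning. Theorem 5 depends on neither, but fixes the source laws.

**Techniques.** The sampling step combines Maurey's empirical method [13] with leverage scores [14]. Lemma 12 uses density splitting in the manner of Bally and Caramellino [15]. Cumulant matching by infinitely divisible laws appears in [16], and Hermite bounds for Gaussian convolutions in [17]. The $d^4$ regime is an approximate counterpart of the large Carathéodory numbers found by di Dio and Kummer [18].

## 7 Conclusion

At bounded modal ratio and constant accuracy, a head with $\Theta(d^{4/3})$ generators represents every HProbZ, and $\Theta(d^{7/3})$ samples learn it. Neither quantity depends on how many generators the target has.

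**Limitations.** The upper-bound constants depend on $\kappa$ and are not optimised. The reduced model has a full Gaussian covariance and need not preserve hard support bounds. The estimator searches an exponentially large cover, so it is not computationally efficient. We do not determine the minimax rate for $n>d^9$.

## References

[1] Z. Zhang, A. Alanwar. Hybrid probabilistic zonotopes for identifiable and refinable predictive uncertainty. arXiv:2608.05454, 2026.

[2] A. Girard. Reachability of uncertain linear systems using zonotopes. HSCC, 2005.

[3] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. Proc. AMS, 1990.

[4] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[5] S. Kousik. Zonotents: densities on robust sets enable probabilistic order reduction. arXiv:2611.38308, 2026.

[6] C. Daskalakis, G. Kamath, C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. FOCS, 2015.

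[7] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. Probab. Theory Relat. Fields, 2015.

[8] S. Bubeck, S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258.

[9] R. Samworth, M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. Ann. Statist., 2012.

[10] S. Kubal, C. Campbell, E. Robeva. Log-concave density estimation with independent components. arXiv:2401.01500.

[11] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[12] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. STOC, 2014.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[14] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

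[15] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. Bernoulli, 2016.

[16] Z. Chi. Nonnormal small jump approximation of infinitely divisible distributions. arXiv:1304.6326.

[17] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

[18] P. di Dio, M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. Math. Ann., 2021.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[22] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[23] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[24] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.

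---

**Appendix outline.** A.1 lists standard tools. A.2 and A.3 prove the comparison inequalities. A.4 and A.5 prove the upper and lower bounds for order reduction. A.6 proves the learning rate.

## A Full Proofs

The constants $c,C>0$ may change from line to line. They may depend on $\kappa$ or $a$ when these appear in the hypotheses, and are otherwise absolute.

### A.1 Standard Tools

- **Matrix Chernoff** [19]. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $r$. If $\mathbb ES\succeq uI$, then $S\succeq uI/2$ except with probability $de^{-u/(8r)}$. If $\mathbb ES\preceq uI$, then $S\preceq2uI$ except with probability $de^{-u/(3r)}$. A deterministic summand may have any norm, since it can be subdivided.
- **Bonami** [20]. A polynomial $f$ of degree $r$ in independent signs satisfies $\|f\|_4\le3^{r/2}\|f\|_2$. The same holds under every HProbZ, because uniform and Gaussian variables are limits in all moments of weighted sums of signs.
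- **Sudakov** [21]. A set of Gaussian width $w$ has a $\delta$-net of log-cardinality at most $Cw^2/\delta^2$. The *nuclear ball*, the convex hull of the tensors $x_1\otimes\dots\otimes x_r$ with unit $x_i\in\mathbb R^s$, has width at most $C_r\sqrt s$.
- **Warren** [22]. For $M\ge v$, a list of $M$ quartic polynomials in $v$ real variables takes at most $(CM/v)^v$ sign patterns in $\{-1,0,1\}^M$.
- **Yatracos** [23]. For a finite set $\mathcal C$ of laws there is an estimator $\hat P\in\mathcal C$ with $\mathbb E\,\mathrm{TV}(\hat P,P)\le3\min_{Q\in\mathcal C}\mathrm{TV}(Q,P)+C\sqrt{\log(2|\mathcal C|)/n}$.

For $3\le r\le 21$ we have $\|K_r\|^2=\sum_{i,j}c_r(\xi_i)c_r(\xi_j)\langle g_i,g_j\rangle^r$. Since $\sum_{i,j}\langle g_i,g_j\rangle^2=\|\Gamma\|^2$, this gives
$$\|K_r\|^2\le Cd\tau^{r-2}\quad\text{if }\Gamma\preceq2I\text{ and all }|g_i|^2\le\tau. \tag{1}$$
For $r=6$ all terms are nonnegative, so every HProbZ satisfies
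$$\sum_i|g_i|^{12}\le\|K_6\|^2. \tag{2}$$

### A.2 Proof of Proposition 7

All scalar variables below have moments of every order. Write $U\equiv U'$ if their first 21 moments agree, or equivalently their first 21 cumulants.

**Lemma 9 (Lindeberg replacement).** *Let $S$ have a density $f$ with $\|\partial_v^{22}f\|_1\le B|v|^{22}$ for all $v$. Suppose $U_i\equiv U_i'$ and all their 22nd moments are at most $B$. Then*
$$\mathrm{TV}\Big(S+\sum_iU_ig_i,\ S+\sum_iU_i'g_i\Big)\le B^2\sum_i|g_i|^{22}.$$

*Proof.* Replace one summand at a time, discarding the other summands, which are common to both sides. Expand $\mathbb Ef(\cdot-U_ig_i)-\mathbb Ef(\cdot-U_i'g_i)$ by Taylor's formula. The terms of order at most 21 cancel. Each of the two remainders has $L^1$ norm at most $B^2|g_i|^{22}/22!$. ∎

**Lemma 10 (Moment splitting).** *Let $U$ have a density and let $W$ be arbitrary. For every sufficiently small $\sigma>0$ there is a finitely supported $\omega$ with $\omega+\sigma W\equiv U$.*

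*Proof.* Let $\mathcal M$ be the convex hull of the curve $(x,\dots,x^{21})$. The moment vector of $U$ is interior to $\mathcal M$. Otherwise separation would give a nonconstant polynomial $f\ge0$ with $\mathbb Ef(U)\le0$.

The relation $\omega+\sigma W\equiv U$ is a triangular linear system for the moments of $\omega$. Its solution tends to the moment vector of $U$ as $\sigma\to0$, so it eventually lies in $\mathcal M$. ∎

Define the Hermite tensors by $\mathrm{He}_r\,\gamma=(-\nabla)^r\gamma$. Different degrees are orthogonal in $L^2(\gamma)$, and $\|\langle T,\mathrm{He}_r\rangle\|^2_{L^2(\gamma)}=r!\|T\|^2$ for symmetric $T$. For a probability measure $\pi$ and $b\ge1$, Jensen's inequality gives
$$\int\Big|\frac{(h\gamma)*\pi}{\gamma*\pi}\Big|^b\,(\gamma*\pi)\le\int|h|^b\gamma. \tag{3}$$

**Lemma 11 (Poisson interpolation).** *There is an absolute $V\ge1$ with the following property. Let $X_0,X_1$ be HProbZs, each with $\Gamma\preceq2I$. Let $\rho$ be the sum of $|g|^{22}$ over the generators of both, and put*
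$$\Delta=\Delta(X_0,X_1),\qquad L_r=K_r(X_1)-K_r(X_0),\qquad h_*=\sum_{r=1}^{21}\frac{\langle L_r,\mathrm{He}_r\rangle}{r!}.$$
*Then there are probability measures $(\pi_t)_{t\in[0,1]}$ and a function $h$ with $\|h-h_*\|_{L^2(\gamma)}\le C\rho$, such that $q_t=\gamma*\pi_t$ satisfies*
$$\partial_tq_t=(h\gamma)*\pi_t,\qquad H(q_0,q_t)\le C(\Delta+\rho),\qquad \mathrm{TV}\big(q_j,X_j+\mathcal N(VI)\big)\le C\rho\quad(j=0,1).$$
*In particular,*
$$H\big(X_0+\mathcal N(VI),\,X_1+\mathcal N(VI)\big)\le C(\Delta+\sqrt\rho). \tag{4}$$

*Proof.* **Scalar variables.** Fix either type of factor $\xi$. By invertibility of the Vandermonde matrix, there is a signed measure on $\{1,\dots,21\}$ whose moments of orders $1,\dots,21$ are the cumulants of $\xi$. Let $\Pi^+$ and $\Pi^-$ be compound Poisson variables whose Lévy measures are its positive and negative parts. Then $\xi+\Pi^-\equiv\Pi^+$.

Let $Z$ be standard normal. Lemma 10, after rescaling, gives $\omega$ and a constant $v$, common to both types, with $\omega+\Pi^-\equiv\sqrt vZ$. It follows that $\omega+\Pi^+\equiv\xi+\sqrt vZ$. Set $V=4v+1$.

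**Endpoints.** Let the disjoint sets $I_0,I_1$ index the generators of $X_0,X_1$. Since both matrices $\Gamma$ are at most $2I$, for some $\Theta\succeq0$ we can write
$$\mathcal N(VI)=\mathcal N(I)+\sum_{i\in I_0\cup I_1}\sqrt vZ_ig_i+\mathcal N(\Theta).$$
Apply Lemma 9 with $S=\mathcal N(I)$. It shows that $X_j+\mathcal N(VI)$ is within $C\rho$ of $\mathcal N(I)+W+E_j$, where
$$W=\mathcal N(\Theta)+\sum_{i\in I_0\cup I_1}\omega_ig_i,\qquad E_j=\mu_j+\mathcal N(\Sigma_j)+\sum_{i\in I_j}\Pi_i^+g_i+\sum_{i\in I_{1-j}}\Pi_i^-g_i .$$

Let $\tilde L_r=K_r(E_1)-K_r(E_0)$. For $r\le21$ we have $\tilde L_r=L_r$. For $r\ge22$ we have $\|\tilde L_r\|\le C^r\rho$, because $|g_i|^2\le2$. Hence $h=\sum_{r\ge1}\langle\tilde L_r,\mathrm{He}_r\rangle/r!$ satisfies $\|h-h_*\|_{L^2(\gamma)}\le C\rho$.

**The path.** Each $E_j$ is infinitely divisible, with characteristic function $e^{\psi_j}$. Let $E_t$ have characteristic function $e^{(1-t)\psi_0+t\psi_1}$, and let $\pi_t$ be the law of $W+E_t$. The Fourier transform of $h\gamma$ is $(\psi_1-\psi_0)\hat\gamma$, which proves the formula for $\partial_tq_t$.

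By (3), $\|\partial_t\sqrt{q_t}\|_2\le\frac12\|h\|_{L^2(\gamma)}\le C(\Delta+\rho)$. Integrating in $t$ bounds $H(q_0,q_t)$. Finally, (4) follows from $H\le\sqrt{2\,\mathrm{TV}}$ when $\rho\le1$, and is trivial otherwise. ∎

**Lemma 12 (Hidden Gaussian summand).** *There is an absolute $\sigma>0$ such that every $(a,\eta)$-regular $X$ is within total variation $Cd\eta^{10}$ of $W+\mathcal N(\sigma^2aI)$ for some random vector $W$.*

*Proof.* Let $\xi$ be a bounded factor. By Lemma 10 there is $\tilde\xi=\omega+\sigma Z\equiv\xi$ with $\sigma\le1$. Let $\tilde X$ be $X$ with each bounded factor replaced by a copy of $\tilde\xi$. It has a Gaussian summand of covariance $\sigma^2\Gamma_d+\Sigma\succeq\sigma^2aI$. It remains to bound $\mathrm{TV}(X,\tilde X)$.

**Splitting.** Let $\zeta$ be a sum of 22 independent variables with density proportional to $\cos^2(11\pi x)$ on $[-\frac1{22},\frac1{22}]$. This density is absolutely continuous and has finite Fisher information. The densities of $\xi$ and $\tilde\xi$ are bounded below on $[-1,1]$. So for an absolute $p\in(0,\frac12]$, each is a mixture of $\zeta$, with weight $p$, and a residual law. The two residual laws share their first 21 moments.

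Mark each bounded generator independently with probability $p$, using the same marks in $X$ and $\tilde X$. Marked factors have the law of $\zeta$, and unmarked ones have the residual laws. By matrix Chernoff,
$$\Sigma+\sum_{\text{marked}}g_ig_i^\top\succeq\tfrac12paI$$
except with probability $de^{-pa/(8\eta)}\le Cd\eta^{10}$. Fix marks for which this holds.

**Smoothing.** The common summand $S=\mathcal N(\Sigma)+\sum_{\text{marked}}\zeta_ig_i$ is a sum of 22 independent copies of a vector $FU$. Here $FF^\top\succeq cI$, and $U$ has independent coordinates with bounded Fisher information.

Write any $v$ as $Fw$ with $|w|\le C|v|$. The derivative along $v$ of the density of $FU$ is the image under $F$ of the derivative along $w$ of the density of $U$. The latter has $L^1$ norm at most $C|w|$, because the coordinate scores are independent and centred with bounded variance. Placing one derivative on each copy gives $\|\partial_v^{22}f_S\|_1\le C|v|^{22}$.

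Lemma 9, applied to the unmarked factors, now bounds the conditional distance by $C\sum_i|g_i|^{22}\le Cd\eta^{10}$. ∎

*Proof of Proposition 7.* Choose $N$ with $(N-1)\sigma^2a\ge V$, and replace $X_\ell$ by $X_\ell'$ one index at a time. By Lemma 12, the sum of the other $N-1$ terms is within Hellinger distance $C\sqrt d\,\eta^5$ of a vector with summand $\mathcal N(VI)$. Apply (4), with $\rho\le4d\eta^{10}$. ∎

### A.3 Proof of Proposition 8

Put $t=\mathrm{TV}(P,Q)$ and $\Delta=\Delta(P,Q)$.

**Test polynomials.** Let $M_P$ be the moment generating function of $P$. Define the Appell tensors $A_r$ by
$$\frac{e^{\langle z,x\rangle}}{M_P(z)}=\sum_{r\ge0}\frac{\langle A_r(x),z^{\otimes r}\rangle}{r!}.$$
Take a symmetric tensor $T$ of order $1\le r\le21$, and let $f=\langle T,A_r\rangle$. Differentiating in $x$ and taking expectations gives
$$\mathbb E_P\nabla^jf=0\quad(j\ne r),\qquad \nabla^rf=r!\,T. \tag{5}$$
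The law $P$ is an affine image of a product of uniform and Gaussian laws, and its covariance is bounded. It therefore satisfies a Poincaré inequality with an absolute constant. Applying that inequality $r$ times gives $\|f\|_{L^2(P)}\le C\|T\|$.

**A first bound.** Bonami's inequality and the Paley–Zygmund inequality give $Q(|f|\ge\frac12\|f\|_{L^2(Q)})\ge c$. If $t_0$ is small, this event has $P$-probability at least $c/2$. Hence $\|f\|_{L^2(Q)}\le C\|T\|$. A maximal coupling and Cauchy–Schwarz give
$$|\mathbb E_Qf|=|\mathbb E_Qf-\mathbb E_Pf|\le C\sqrt t\,\|T\|.$$

So the Taylor tensors $\mathbb E_QA_r$ of $M_Q/M_P$ have norm at most $C\sqrt t$. The Taylor tensors of $\log(M_Q/M_P)$ are the cumulant differences. They are fixed linear combinations of symmetrised tensor products of the $\mathbb E_QA_r$. Therefore
$$\Delta\le C\sqrt t. \tag{6}$$
In particular, $Q$ has covariance at most $2I$. If $\|K_6(P)\|\ge1$ we are done, so assume otherwise.

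**The linear bound.** Apply Lemma 11 with $X_0\sim P$ and $X_1\sim Q$. Let $q$ be the density of $X_0+\mathcal N(VI)$, and set
$$p=\gamma*q,\qquad u=\frac{(h_*\gamma)*q}{p}=\frac1p\sum_{r=1}^{21}\frac{\langle L_r,(-\nabla)^rp\rangle}{r!}.$$

The construction of test polynomials also applies to $p$. Take $T=L_r$. Integration by parts and (5) give $\int fu\,p=\|L_r\|^2$, while $\|f\|_{L^2(p)}\le C\|L_r\|$. Thus $\|u\|_{L^2(p)}\ge c\Delta$. By (3) and Bonami's inequality, $\|u\|_{L^4(p)}\le C\Delta$. Hölder's inequality $\|u\|_2^3\le\|u\|_1\|u\|_4^2$ then yields
$$\|(h_*\gamma)*q\|_1\ge c\Delta .$$

Lemma 11 gives $\gamma*(q_1-q_0)=\int_0^1(h\gamma)*q_s\,ds$ and $\|q_s-q\|_1\le C(\Delta+\rho)$. Consequently
$$2t+C\rho\ \ge\ \|\gamma*(q_1-q_0)\|_1\ \ge\ c\Delta-C\rho-C(\Delta+\rho)^2 .$$
By (2), $\rho\le C(\|K_6(P)\|^2+\Delta^2)\le C$. Hence $c\Delta\le2t+C\|K_6(P)\|^2+C\Delta^2$. By (6), the last term is absorbed into the left side when $t_0$ is small. ∎

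### A.4 Proof of Theorem 2(i)

It suffices to reach distance $C\varepsilon$ for all sufficiently small $\varepsilon$. Throughout this subsection, set
$$\eta=(\varepsilon/d)^{1/5},\qquad\lambda=(\varepsilon/d)^4,\qquad a=\frac1{4(1+\kappa^2)},\qquad N=N(a).$$
Note that $\sqrt d\,\eta^5\le\varepsilon$.

**Lemma 13 (Small shifts).** *If $X$ has an even log-concave density $f$ and covariance at least $I$, then $\mathrm{TV}(X,X+v)\le50d|v|$.*

*Proof.* Let $E=\{f\ge e^{-4d}f(0)\}$. Outside $E$ we have $f(x/2)\ge\sqrt{f(0)f(x)}\ge e^{2d}f(x)$. Integrating gives $\Pr(X\notin E)\le2^de^{-2d}<\frac12$. One-dimensional marginals of $X$ have density at most 1 [24]. So the symmetric convex set $E$ lies in no slab of half-width $1/5$, and it contains every $y$ with $|y|\le1/5$.

For such $y$ and $0<t<1$, log-concavity gives $f((1-t)x+ty)\ge e^{-4dt}f(x)$. Therefore
$$\mathrm{TV}\big((1-t)X+ty,\,X\big)\le1-(1-t)^de^{-4dt}\le5dt .$$
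Comparing with the case $y=0$ gives $\mathrm{TV}(X+\frac t{1-t}y,X)\le10dt$. Take $y=v/(5|v|)$ and $t/(1-t)=5|v|$. ∎

**Peeling.** Suppose $M=\Sigma+\sum_ig_ig_i^\top\preceq3I$ and $\Sigma\succeq\lambda I/3$. To *peel at level $\delta$*, repeatedly remove a generator with $g^\top M^{-1}g>\delta$ and update $M$. Each removal multiplies $\det M$ by less than $1-\delta$. So there are at most $\delta^{-1}d\log(9/\lambda)$ removals.

**Lemma 14 (Normal form).** *Let $Y\in\mathcal H_d(\kappa)$ have covariance between $I/2$ and $2I$. Then $Y$ is within Hellinger distance $C\varepsilon$ of*
$$\mu+\sum_{i\in J}\xi_ig_i+\mathcal N(\lambda I)+A(X_1+\dots+X_N). \tag{7}$$
*Here $|J|\le Cd\eta^{-1}\log(d/\varepsilon)$ and $\|A\|_{\rm op}\le2$. Each $X_\ell$ is $(2a,\eta)$-regular, with Gaussian covariance at least $\lambda I/3$. The binary and bounded generators of (7) are those of $Y$.*

*Proof.* The centred non-binary part of $Y$ is even and log-concave. Its covariance satisfies $\Gamma_d+\Sigma\succeq4a(\Gamma+\Sigma)$. By Lemma 13, adding $\mathcal N(2\lambda I)$ to $Y$ costs at most $Cd\sqrt{\lambda d}\le C\varepsilon^2$ in total variation, and hence $C\varepsilon$ in Hellinger distance.

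Set aside one copy of $\mathcal N(\lambda I)$ and merge the other into $\Sigma$. Peel at level $\eta/N$. Let $J$ be the removed set, let $M$ be the final matrix, and put $A=(M/N)^{1/2}$.

Assign each remaining generator to one of $N$ batches uniformly at random, and give each batch $1/N$ of the Gaussian covariance. Let $AX_\ell$ be the sum of batch $\ell$. The generators of $X_\ell$ have squared length at most $\eta$. Over the random assignment, its covariance has mean $I$, and its non-binary covariance has mean at least $4aI$. By matrix Chernoff, all batches are $(2a,\eta)$-regular except with probability $2Nde^{-c/\eta}$. This is less than 1 for small $\varepsilon$. ∎

Whiten $P$ and apply Lemma 14. We have $|J|\le Cd^{5/4}\varepsilon^{-1/2}\le C\Psi$. By Proposition 7, it remains to replace each $X=X_\ell$ by an $(a,\eta)$-regular $X'$ of size at most $C\Psi$ with $\Delta(X,X')\le C\varepsilon$. We give one construction for each term of $\Psi$. Below, $g_i$ and $\Sigma$ refer to $X$, and zero generators are omitted.

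**Sampling.** Let $\tau=(\varepsilon^2/d)^{1/3}\le\eta$ and $\Lambda=12\log(10d)$. Keep unchanged the at most $8d/\tau$ generators with $|g|^2>\tau/4$. Peel the others, together with $\Sigma$, at level $1/(4\Lambda)$. Also keep unchanged the $O(d\log^2(d/\varepsilon))$ generators that this removes.

Let $S$ index the remaining generators, and put $M=\Sigma+\sum_{i\in S}g_ig_i^\top$. Define $p_i$ by
$$\sqrt{p_i}=\max\{|g_i|^2/\tau,\ \Lambda\,g_i^\top M^{-1}g_i\}\le\tfrac14 .$$
Independently for each $i\in S$, set $g_i'=p_i^{-1/4}g_i$ with probability $p_i$, and $g_i'=0$ otherwise. Then $|g_i'|^2\le\tau$ and $g_i'^\top M^{-1}g_i'\le1/\Lambda$. Moreover,
$$\mathbb E\sum_Sg_i'g_i'^\top\preceq\tfrac14M,\qquad \mathbb E\,\#\{i:g_i'\ne0\}\le\sum_S\sqrt{p_i}\le\frac{2d}\tau+\Lambda d .$$
Since $\mathbb E\,g_i'^{\otimes4}=g_i^{\otimes4}$, independence gives
$$\mathbb E\Big\|\sum_Sc_4(\xi_i)\big(g_i'^{\otimes4}-g_i^{\otimes4}\big)\Big\|^2\le4\sum_S\frac{|g_i|^8}{p_i}\le4\tau^2\sum_S|g_i|^4\le8d\tau^3=8\varepsilon^2 .$$

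By matrix Chernoff, $\sum_Sg_i'g_i'^\top\preceq M/2$ with probability at least $0.9$. By Markov's inequality, we can fix such an outcome in which the count and the squared error are at most four times the bounds above.

Give $X'$ the Gaussian covariance $M-\sum_Sg_i'g_i'^\top\succeq M/2$. Then $X'$ has the same covariance as $X$ and at least half of its non-binary covariance, so it is $(a,\eta)$-regular. By (1), applied to the generators in $S$ and to their replacements, the cumulants of orders $6,\dots,20$ change by at most $C\sqrt d\,\tau^2\le C\varepsilon$. Thus $\Delta(X,X')\le C\varepsilon$, and the size is $O(d/\tau)=O(d^{4/3}\varepsilon^{-2/3})$.

**Exact matching.** Now let $\tau=(\varepsilon^2/d)^{1/4}\le\eta$. Keep unchanged the at most $2d/\tau$ generators with $|g|^2>\tau$. For the remaining generators of each type, consider the polytope of weights defined by
$$0\le w_i\le\frac{\tau^2}{|g_i|^4},\qquad\sum_iw_ig_i^{\otimes r}=\sum_ig_i^{\otimes r}\quad(r=2,4).$$
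It contains the all-ones vector. At a vertex, at most $d^4+d^2$ weights lie strictly between their bounds. Taking the trace of the constraint for $r=4$ gives $\sum_iw_i|g_i|^4\le2d\tau$. So at most $2d/\tau$ weights equal their upper bounds.

Put $g_i'=w_i^{1/4}g_i$. This preserves $K_4$, and $|g_i'|^2\le\tau$. Since $\sqrt w\le(1+w)/2$, we have $\sum_ig_i'g_i'^\top\preceq\sum_ig_ig_i^\top$. Add the difference to the Gaussian covariance. The resulting $X'$ is $(a,\eta)$-regular, and (1) gives $\Delta(X,X')\le C\sqrt d\,\tau^2=C\varepsilon$. Its size is $O(d^4+d^{5/4}\varepsilon^{-1/2})$. ∎

### A.5 Proofs of Theorem 2(ii) and Proposition 3

**Lemma 15 (Hard instances).** *There is an absolute $d_0$ such that the following holds. Suppose that either*

*(a) $d\ge d_0$, $1\le D\le d^3$ and $\delta=\sqrt d\,D^{-3/2}$; or*

*(b) $d\ge1$, $D\ge\sqrt d$ and $\delta=\sqrt d\,D^{-2}$.*

*Then some $P\in\mathcal H_d(0)$ with identity covariance satisfies $\|K_6(P)\|\le C\delta$, and $\Delta(P,Q)\ge c\delta$ for every HProbZ $Q$ of size at most $c\,dD$.*

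*Proof.* Each instance below has only bounded generators, with $|g|^2\le C/D$, and has $\Sigma=I-\Gamma$. The bound on $K_6(P)$ then follows from (1). Both types of factor have $c_4<0$. So if $Q$ has size at most $k$, then $-K_4(Q)$ is a sum of $k$ fourth tensor powers.

**Case (a), with $D\le\lfloor d/4\rfloor^2$.** Let $s=\lfloor d/4\rfloor$, round $D$ down to an integer, and put $m=sD$. Choose $m$ distinct triples $(i_1,i_2,i_3)\in\mathbb Z_s^3$ so that each value occurs $D$ times in each position. A union of $D$ cosets of the diagonal has this property.

For a sign matrix $\theta\in\{\pm1\}^{m\times s}$, with rows $\theta_i$ indexed by the triples, let $P_\theta$ have the generators
$$g_i=\sqrt\tau\,\big(e_{i_1},e_{i_2},e_{i_3},\theta_i/\sqrt s\big)\in\mathbb R^{4s}\subseteq\mathbb R^d. \tag{8}$$
Call $\theta$ *good* if $\|\theta\|_{\rm op}^2\le C_0m$. For a suitable absolute $C_0$, at least 99% of sign matrices are good [21]. There is then an absolute $\tau_0>0$ such that $\Gamma\preceq I/(4V)$ whenever $\theta$ is good and $\tau\le\tau_0/D$. Here we take $\tau=\tau_0/D$.

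Consider the $ms$ tensor entries indexed by a chosen triple $i$ and a coordinate $j$ of the fourth part. For $K_4(P_\theta)$ they equal
$$-\tfrac65\,\tau^2\theta_{ij}/\sqrt s. \tag{9}$$
For $K_4(Q)$ they are quartic polynomials in $kd$ variables. If $k\le cm$ with $c$ small, Warren's theorem allows at most $e^{ms/50}$ sign patterns.

By Hoeffding's inequality, a random sign matrix is within Hamming distance $ms/4$ of a given pattern with probability at most $e^{-ms/8}$. Since $e^{ms/50-ms/8}<0.99$, for some good $\theta$ the signs of (9) differ from every allowed pattern in at least $ms/4$ places. For this $\theta$, every such $Q$ satisfies $\Delta(P_\theta,Q)\ge c\tau^2\sqrt m\ge c\delta$.

**Case (a), with $\lfloor d/4\rfloor^2<D\le d^3$.** Now let $s=\lfloor D^{1/3}/4\rfloor$, $B=\lfloor d/(4s)\rfloor$ and $m=Bs^4$. For large $d_0$ we have $1\le B\le s$ and $m\asymp dD$. Use $B$ disjoint blocks of coordinates, each consisting of four parts of size $s$.

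For each block and each $(i_1,\dots,i_4)\in[s]^4$, take the vector $u=(e_{i_1},e_{i_2},e_{i_3},\pm e_{i_4})$ supported in that block. Collect the $m$ signs in $\theta$, and put $T_\theta=\sum_uu^{\otimes4}$. We have $\sum_uuu^\top\preceq4s^3I$, so we may use the generators $u/\sqrt{8s^3}$.

It suffices to find $\theta$ and an absolute $\vartheta>0$ such that no $T'=\sum_{j\le k}w_j^{\otimes4}$ with $k\le\vartheta m$ satisfies $\|T_\theta-T'\|\le\vartheta\sqrt m$. Suppose that such a $T'$ exists for a given $\theta$.

*Step 1: the vectors $w_j$ are nearly sparse.* Write $w_{jb}$ for the restriction of $w_j$ to block $b$. For a block vector $w=(x_1,\dots,x_4)$, let $\bar x_\ell$ keep only a coordinate of $x_\ell$ of largest absolute value. Define
$$\Phi(w)=\sum_{\ell=1}^4\Big[\big(|x_\ell|^2-\tfrac14|w|^2\big)^2+|x_\ell|^4-\|x_\ell\|_4^4\Big].$$
This vanishes on every $u$, and
$$|w|^2\,|x_\ell-\bar x_\ell|^2\le64\,\Phi(w). \tag{10}$$
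Indeed, if $|x_\ell|^2\ge|w|^2/8$, use $|x_\ell|^4-\|x_\ell\|_4^4\ge|x_\ell|^2|x_\ell-\bar x_\ell|^2$. Otherwise the squared term is at least $|w|^4/64$.

A quadratic form in the squared coordinates, with $M$ bounded coefficients, is the pairing of $w^{\otimes4}$ with a tensor of norm at most $C\sqrt M$. Its sums over the $w_j$ and over the $u$ therefore differ by at most $C\vartheta\sqrt{Mm}$. We have $M\le16Bs^2$ for forms within blocks, and $M\le16B^2s^2$ for forms across blocks. Using $B\le s$, we obtain
$$\sum_{j,b}|w_{jb}|^4\le Cm,\qquad\sum_{j,b}\Phi(w_{jb})\le\frac{C\vartheta m}s,\qquad\sum_j\sum_{b\ne b'}|w_{jb}|^2|w_{jb'}|^2\le\frac{C\vartheta m}{\sqrt s}. \tag{11}$$

*Step 2: sparse plus nuclear decomposition.* Let $\pi$ restrict a tensor to the $m$ entries whose four indices lie, in order, in the four parts of one block. Then $\pi T_\theta=\theta$. Let $\mathcal B\subset\mathbb R^m$ be the convex hull of the $B$ nuclear balls of the blocks. Its Gaussian width is at most $C\sqrt s+\sqrt{2\log B}\le C\sqrt s$.

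For each $j$, discard every block of $w_j$ except one of largest norm. By the third bound in (11), this changes $\pi T'$ by at most $C\vartheta m/\sqrt s$ in the norm with unit ball $\mathcal B$. In the surviving block, replace each $x_\ell$ by $\bar x_\ell$. By telescoping, (10), Cauchy–Schwarz and (11), the further change is at most
$$C\sum_{j,b}|w_{jb}|^2\,\Phi(w_{jb})^{1/2}\le C\sqrt\vartheta\,m/\sqrt s .$$
Each $j$ now contributes at most one nonzero entry. So $\pi T'$ is the sum of a $k$-sparse vector and an element of $(C\sqrt\vartheta\,m/\sqrt s)\,\mathcal B$.

*Step 3: counting.* By Sudakov's inequality, this multiple of $\mathcal B$ has a $(\sqrt m/10)$-net of size $e^{C\vartheta m}$, which does not depend on $\theta$. For $\vartheta\le0.1$, the vector $\theta$ is within $0.2\sqrt m$ of a $k$-sparse vector plus a net point. It therefore differs from the sign pattern of that net point in at most $k+0.04m\le m/4$ places. The fraction of sign vectors with this property is at most $e^{C\vartheta m-m/8}$, which is less than 1 for small $\vartheta$.

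**Case (b).** Round $D$ up to an integer. Let $P$ have $D$ copies of each generator $e_i/\sqrt D$, for $i\le d$. Write $K_4(Q)=-\frac65\sum_{j\le k}w_j^{\otimes4}$, where $w_j$ is the $j$th generator of $Q$, multiplied by $(5/3)^{1/4}$ if it is binary. Since $16\ge\frac{48}7(5/3)^{3/2}$, the $i$th diagonal entry of $K_6(Q)$ is at least $\frac{48}7\sum_jw_{ji}^6$.

Suppose $\Delta(P,Q)\le\frac12\sqrt d\,D^{-2}$. Sum the diagonal entries of $K_4$, the entries $(i,i,i',i')$ of $K_4$, and the diagonal entries of $K_6$. Using $D\ge\sqrt d$, we get respectively
$$\sum_{j,i}w_{ji}^4\ge\frac d{2D},\qquad\sum_j|w_j|^4\le\frac{2d}D,\qquad\sum_{j,i}w_{ji}^6\le\frac{2d}{D^2}.$$
Two applications of Cauchy–Schwarz give
$$\Big(\frac d{2D}\Big)^2\le\sum_{j,i}w_{ji}^2\,\sum_{j,i}w_{ji}^6\le\sqrt{\frac{2kd}D}\cdot\frac{2d}{D^2}.$$
Hence $k\ge dD/128$. ∎

*Proof of Theorem 2(ii).* Let $k^*(d,\varepsilon)$ be the worst-case size needed over $\mathcal H_d(0)$. It is nonincreasing in $\varepsilon$.

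In Lemma 15, choose $D$ so that $\delta=C_1\varepsilon$. If some $Q$ of size at most $c\,dD$ had $\mathrm{TV}(P,Q)\le\varepsilon$, Proposition 8 would give
$$cC_1\varepsilon\le C\varepsilon+CC_1^2\varepsilon^2 .$$
This is false for a large absolute $C_1$ and all $\varepsilon\le\varepsilon_1$, where $\varepsilon_1\le1/C_1$ is a small absolute constant. Enlarge $d_0$ so that $d_0^{-4}\le C_1\varepsilon_1$. For $\varepsilon\le\varepsilon_1$ we obtain three bounds.

- If $d\ge d_0$ and $C_1\varepsilon\ge d^{-4}$, case (a) gives $k^*\ge c\,d^{4/3}\varepsilon^{-2/3}$.
- If $d\ge d_0$ and $C_1\varepsilon\le d^{-4}$, monotonicity gives $k^*\ge c\,d^4$.
- If $C_1\varepsilon\le d^{-1/2}$, case (b) gives $k^*\ge c\,d^{5/4}\varepsilon^{-1/2}$.

Together these give $k^*\ge c\Psi$ for $d\ge d_0$. For $d<d_0$ the third bound suffices, once $\varepsilon_0\le\min\{\varepsilon_1,d_0^{-1/2}/C_1\}$. ∎

*Proof of Proposition 3.* Take the law of case (b) with $D=\lfloor\sqrt d/(C_1\varepsilon)\rfloor$, and put $\delta=\sqrt d/D\in[C_1\varepsilon,2C_1\varepsilon]$. Suppose at most $dD/2$ generators are kept. Then the sum of the diagonal entries of $K_4$ changes by at least $d/(2D)$, so $\Delta\ge\delta/2$. Also $\|K_6(P)\|\le C\delta$. Proposition 8 gives $\mathrm{TV}>\varepsilon$ as above. ∎

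### A.6 Proof of Theorem 5

**Upper bound.** Put $\varepsilon=d^{7/8}n^{-3/8}$. We may assume that $\varepsilon$ is small, since otherwise the claim is trivial. Use the parameters of App. A.4, and let $\tau=(\varepsilon^2/d)^{1/3}$. Then
$$d^2/\tau=d^{7/3}\varepsilon^{-2/3}=n\varepsilon^2 .$$

*Normalisation.* Every whitened HProbZ is sub-Gaussian with an absolute constant, and $n\ge Cd$. So the empirical mean and covariance of half the sample give an affine map after which $|\mu|\le1$ and the covariance lies between $I/2$ and $2I$, except with probability $Ce^{-cn}$ [21]. Call this normalised class $\mathcal F$. We construct a $C\varepsilon$-cover of $\mathcal F$ of log-cardinality $O(d^2/\tau)$.

*Covering the regular laws in $\Delta$.* Covering the covariances costs $Cd^2\log(d/\varepsilon)$ in log-cardinality. It remains to cover $\sum_ig_i^{\otimes r}$ for each type of generator and each $4\le r\le20$.

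If $2^{\ell-1}\tau<|g|^2\le2^\ell\tau$ with $\ell\ge1$, round $g$ to a point $\bar g$ of a fixed net of the ball of radius $\sqrt{2^\ell\tau}$, at relative precision $2^{-\ell}$. This net has at most $(3\cdot2^\ell)^d\le e^{2^\ell d}$ points. The levels satisfy $\sum_i2^{\ell_i}\le4d/\tau$. So there are at most $2^{4d/\tau}e^{4d^2/\tau}$ possible rounded lists. If $|g|^2\le\tau$, put $\bar g=0$.

In both cases, $g^{\otimes r}-\bar g^{\otimes r}$ has nuclear norm at most $C\tau|g|^2$. In the first case this follows from the telescoping bound $r2^{-\ell}(2^\ell\tau)^{r/2}$ and from $2^\ell\tau\le2|g|^2\le2$. The total remainder thus has nuclear norm at most $Cd\tau$. By Sudakov's inequality, such remainders have an $\varepsilon$-net of log-cardinality at most
$$C(d\tau)^2d/\varepsilon^2=Cd^2/\tau .$$
Choosing one regular law from each nonempty cell gives a $C\varepsilon$-cover, in $\Delta$, of the $(a,\eta)$-regular laws.

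*Covering $\mathcal F$.* Replace each $X_\ell$ in (7) by its representative. By Proposition 7 this costs $C\varepsilon$. Round the entries of $\mu$, of $A$, and of the $g_i$ with $i\in J$ to multiples of $(\varepsilon/d)^{10}$. This moves the random vector by at most $C(\varepsilon/d)^8$ in $L^2$. Because of the summand $\mathcal N(\lambda I)$, the cost in total variation is at most $C(\varepsilon/d)^8/\sqrt\lambda\le C\varepsilon$. The rounded parameters and the generator types contribute log-cardinality at most
$$Cd^2\eta^{-1}\log^2(d/\varepsilon)\le Cd^2/\tau .$$

At the cost of doubling the radius, take the cover inside $\mathcal F$. By Theorem 2(i), replace each member by an HProbZ of size $O(d/\tau)=O(d^{3/4}n^{1/4})$. The Yatracos estimator on the second half of the sample then has risk at most $C\varepsilon+C\sqrt{d^2/(\tau n)}\le C\varepsilon$.

**Lower bound.** If $d\le3$, then $n\le3^9$, and two Gaussians with nearby means give the claim. Let $d\ge4$. Use the laws $P_\theta$ of (8), for good $\theta$, with
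$$D=\min\{s^2,\lceil(n/d)^{1/4}\rceil\},\qquad\tau=\vartheta/D,$$
where $\vartheta\le\tau_0$ is a small absolute constant. The assumed range of $n$ gives
$$D\asymp(n/d)^{1/4},\qquad\tau\le Cd^{-1/3},\qquad\delta:=\sqrt d\,D^{-3/2}\asymp d^{7/8}n^{-3/8}\le1 .$$

*Neighbours are hard to distinguish.* Let good $\theta,\theta'$ differ in one entry. Then one generator $g$ changes to $g'$, with $|g|^2=|g'|^2=4\tau$ and $|g-g'|^2=4\tau/s$. The two laws are obtained by adding a common vector to
$$\xi g+\mathcal N(g'g'^\top)\qquad\text{and}\qquad\xi g'+\mathcal N(gg^\top).$$
The common vector has a Gaussian summand of covariance at least $I/2$. Rescale by $\sqrt{2V}$ and apply (4) to get
$$H(P_\theta,P_{\theta'})\le C\big(\tau^2/\sqrt d+\tau^{11/2}\big)\le C\tau^2/\sqrt d .$$
The total variation between the $n$-fold products is therefore at most $\sqrt n\,H\le C\vartheta^2\le\frac12$.

*Distant patterns give distant laws.* If good $\theta,\theta'$ differ in at least $ms/10$ entries, then (9) gives $\Delta(P_\theta,P_{\theta'})\ge c\vartheta^2\delta$. By (1), $\|K_6(P_\theta)\|^2\le C\vartheta^4\delta^2$. Fix $\vartheta$ small enough. Proposition 8 then gives $\mathrm{TV}(P_\theta,P_{\theta'})\ge c'\delta$ for an absolute $c'>0$.

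*Assouad's argument.* Given an estimator $\hat P$, let $\hat\theta$ be a good pattern minimising $\mathrm{TV}(\hat P,P_{\hat\theta})$. In each of the $ms$ directions of the sign cube, at least 98% of the edges have two good endpoints. On each such edge, the average probability that $\hat\theta$ gets the corresponding bit wrong is at least $1/4$.

Hence for some good $\theta$ the expected Hamming error is at least $0.24\,ms$. That error is at least $ms/10$ with probability at least $0.14$. On this event,
$$\mathrm{TV}(\hat P,P_\theta)\ge\tfrac12\mathrm{TV}(P_{\hat\theta},P_\theta)\ge c'\delta/2 .$$
Since every $P_\theta$ lies in $\mathcal H_d(0)\subseteq\mathcal H_d(\kappa)$, the lower bound follows. ∎
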